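# How Many Binary Problems Does a Multiclass Problem Need? The Optimal Length of Output Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code replaces a $k$-class problem by a fixed list of binary classification problems. We determine how long this list must be if optimal binary classifiers are to give a multiclass error within $\varepsilon$ of the Bayes error on every distribution. Up to a factor polylogarithmic in $k$, the answer is

$$\min\left\{k^2,\ \frac{\sqrt k}{\varepsilon},\ \frac1{\varepsilon^2}\right\}.$$

The lower bound holds for all coding matrices, with arbitrary importance weights, and for all decoders. In particular, the all-pairs code has asymptotically the smallest possible length when $\varepsilon$ is somewhat below $k^{-3/2}$, and not when $\varepsilon$ is somewhat above it. The upper bound comes from a new weighted code that is shorter than thresholded Hadamard codes by a factor of about $\sqrt k$. This code also tolerates imperfect classifiers: average binary regret $r$ gives multiclass regret $\varepsilon+O(\sqrt r)$, with a constant independent of $k$ and $\varepsilon$. The main tool for the lower bound is a plank theorem, proved by a random walk, that controls every coordinate of the uncovered point.

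## 1. Introduction

A common way to learn a classifier with $k$ classes is to train several binary classifiers and combine their answers. One may compare each class with the rest, compare all pairs of classes (Hastie & Tibshirani, 1998), or compare subsets taken from an error-correcting code (Dietterich & Bakiri, 1995). Allwein, Schapire and Singer (2000) described all of these methods by a coding matrix whose columns specify the binary problems and whose zero entries mark the classes that a problem ignores. Their experiments compared codes with lengths ranging from logarithmic to exponential in $k$, and found no clear winner.

Each column costs one binary learning problem, so it is natural to ask how many columns are needed. If labels are determined by instances and the binary problems are solved perfectly, then $\lceil\log_2 k\rceil$ columns suffice. The question is harder when labels are noisy. An optimal binary classifier then reports only which side of its problem is more likely, and a list of such reports may fail to identify a good class. This loss is caused by the code itself, and more training data does not remove it.

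Much of the work on the consistency of output codes assumes that the binary learners return exact conditional probabilities (James & Hastie, 1998; Ramaswamy, Srinivasan Babu, Agarwal, & Williamson, 2014; Kumoi, 2026). In that setting $k-1$ columns determine the conditional distribution of the label. Another way around the difficulty is to let later binary problems depend on earlier classifiers, as the filter tree does (Beygelzimer, Langford, & Ravikumar, 2009). The problems can then no longer be trained independently; Beygelzimer, Daumé, Langford and Mineiro (2015) discuss this drawback.

For a fixed list of classification problems, we know of three earlier ways to come within $\varepsilon$ of the Bayes error. The all-pairs code has $\binom k2$ columns. The thresholded codes of Langford and Beygelzimer (2005) have $O(k/\varepsilon)$ columns after discretization. Random hyperplanes give about $\varepsilon^{-3}\log k$ columns (Dirksen & Mendelson, 2021). The closest general lower bound comes from linear sketching, where $\Omega(\min\{k,\varepsilon^{-2}\})$ measurements are needed to recover each coordinate of a probability vector within $\varepsilon$ (Ganguly, 2008; Nelson, Nguyen, & Woodruff, 2014). A dimension argument of this kind can never give more than $k$. At $\varepsilon=1/k$, for instance, these results leave open the whole range from $k$ to $k^2$.

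In this paper, we close the gap for all $k$ and $\varepsilon$, up to logarithmic factors. At $\varepsilon=1/k$ the answer is $k^{3/2}$. Section 2 describes the setting and states the result.

In Section 3, we construct a code from a forest of random partitions of the classes. Deep partitions have many cells, but their cells need to be measured only coarsely. In Section 4, we show that this code has length about $\min\{\sqrt k/\varepsilon,\varepsilon^{-2}\}$, and we bound its regret for arbitrary binary classifiers.

We then turn to the lower bound. The columns of a code are hyperplanes that cut the probability simplex, and we must find a long segment that crosses none of them but along which the best class changes. Section 5 proves the plank theorem that we use to position this segment. Finally, in Section 6, we combine it with a regularized form of Forster's (2002) change of basis to handle arbitrary codes.

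## 2. Output Codes for Noisy Labels

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $\Delta_k$ be the set of probability vectors on $\mathcal Y$. For $p\in\Delta_k$ and $A\subseteq\mathcal Y$, we write $p(A)=\sum_{y\in A}p_y$. The vector $\mathbf 1_A$ is the indicator of $A$, and $e_y=\mathbf 1_{\{y\}}$. Throughout, $\log$ has base two, $\|\cdot\|$ is the Euclidean norm, and $(z)_+=\max\{z,0\}$.

Examples are drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and $p(x)\in\Delta_k$ is the conditional distribution of the label at $x$. The *regret* of a classifier $H$ is its error minus the Bayes error, namely

$$\mathrm E\left[\max_y p_y(x)-p_{H(x)}(x)\right].$$

A *code of length* $\ell$ is a matrix $\mathbf M\in\mathbb R^{k\times\ell}$, whose columns we denote by $c_1,\dots,c_\ell$. An example $(x,y)$ enters binary problem $s$ with label $\operatorname{sign}M(y,s)$ and weight $|M(y,s)|$. Matrices with entries in $\{-1,0,+1\}$ are those of Allwein et al. (2000). Other weights can be implemented by subsampling (Zadrozny, Langford, & Abe, 2003), so an ordinary binary learner still suffices.

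Let $f_s:\mathcal X\to\{-1,+1\}$ be the classifier learned for problem $s$, and let $\mathbf f=(f_1,\dots,f_\ell)$. At an instance with conditional distribution $p$, the best answer to problem $s$ is the sign of $\langle c_s,p\rangle$. The other answer increases the weighted error by $|\langle c_s,p\rangle|$. The total excess error of a vector of answers is therefore

$$R(p,\mathbf f)=\sum_{s=1}^{\ell}\bigl(-f_s\langle c_s,p\rangle\bigr)_+ .$$

Dividing by the total weight of the binary examples gives the *average binary regret*

$$r=\frac{\mathrm E\left[R(p(x),\mathbf f(x))\right]}{\mathrm E\left[\sum_s|M(y,s)|\right]},\tag{1}$$

with the convention $0/0=0$.

A *decoder* is any map, possibly randomized, from $\{-1,+1\}^\ell$ to $\mathcal Y$. We call a code *$\varepsilon$-consistent* if it has a decoder whose regret is at most $\varepsilon$ for every $\mathcal D$ and all binary classifiers with $r=0$. Let $\ell^*(k,\varepsilon)$ be the smallest length of such a code. Here are the standard examples.

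**One-against-all.** If every class has probability below $1/2$, all of the optimal classifiers answer $-1$. For $k\ge3$, this code is not $\varepsilon$-consistent when $\varepsilon$ is small.

**All-pairs.** A most likely class beats every less likely class. Hence a class that wins the most comparisons is itself most likely, and $\ell^*(k,0)\le\binom k2$.

**Thresholded codes.** The column $\mathbf 1_A-\tau\mathbf 1_{\mathcal Y}$ tests whether $p(A)>\tau$, so $O(1/\varepsilon)$ thresholds determine $p(A)$ within $\varepsilon$ (Langford & Zadrozny, 2005). Langford and Beygelzimer (2005) take $O(k)$ sets $A$ from a Hadamard matrix. With a continuum of thresholds, they prove a regret bound of $4\sqrt r$. A grid of thresholds gives an $\varepsilon$-consistent code of length $O(k/\varepsilon)$.

**Random hyperplanes.** By a theorem of Dirksen and Mendelson (2021), $O(\varepsilon^{-3}\log(1/\varepsilon)\log k)$ random hyperplanes cut $\Delta_k$ into cells of Euclidean diameter at most $\varepsilon/2$. They therefore form an $\varepsilon$-consistent code. For lower bounds on random tessellations and on the related problem of one-bit compressed sensing, see Dirksen, Mendelson and Stollenwerk (2022) and Chen, Mazumdar and Yuan (2026).

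Our main result is the following.

**Theorem 1** *There are absolute constants $C_1,C_2>0$ such that, for all $k\ge2$ and $0<\varepsilon\le1/100$,*

$$\frac{C_1\Lambda}{\log k}\ \le\ \ell^*(k,\varepsilon)\ \le\ C_2\Lambda\log^4k,\qquad\text{where}\quad\Lambda=\min\left\{k^2,\frac{\sqrt k}{\varepsilon},\frac1{\varepsilon^2}\right\}.$$

The middle term is the smallest when $k^{-3/2}\le\varepsilon\le k^{-1/2}$, and most of our work concerns this range. The theorem will follow from Theorems 3 and 6.

## 3. A Short Code from Random Partitions

The probability of class $i$ can be estimated by hashing the classes into cells and averaging, over several hash functions, the probability of the cell that contains $i$. This idea is familiar from sketching (Cormode & Muthukrishnan, 2005) and has been used for classification by Medini et al. (2019). The probability of a cell can in turn be found by successive splits, as in a conditional probability tree (Beygelzimer, Langford, Lifshits, Sorkin, & Strehl, 2009).

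We arrange the hash functions so that they share their initial splits. At depth $t$ there are then about $4^t$ splits. On average, the part removed from the cell of $i$ at that depth has probability about $2^{-t}$. Relative accuracy $2^t\varepsilon$ is therefore enough, and depth $t$ costs about $2^t/\varepsilon$ columns. We will be able to stop at $2^t\approx\sqrt k$.

**Probes.** Let $A$ and $B$ be disjoint sets of classes, and let $N\ge1$ and $U\ge0$ be integers. An *$(N,U)$-probe* of the split $(A,B)$ consists of the columns

$$\frac{2^{-u/2}}N\bigl((1-\tau)\mathbf 1_A-\tau\mathbf 1_B\bigr),\qquad \tau=\frac{2^{-u}a}{N},\quad u=0,\dots,U,\quad a=1,\dots,N,\tag{2}$$

together with the same columns with $A$ and $B$ exchanged. A probe has $2N(U+1)$ columns. It gives each class in $A\cup B$ total weight $\sum_u2^{-u/2}<4$, and it ignores all other classes.

**The forest.** Fix $0<\varepsilon\le1$, and let

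$$T=\left\lceil\log\min\{\sqrt k,\,32/\varepsilon\}\right\rceil,\qquad n=\lceil2T\ln k\rceil .$$

Take $n$ complete binary trees of depth $T$. Let $V_t$ be the set of their nodes at depth $t$, so that $|V_t|=n2^t$. Each node $\nu$ other than a root carries a function $h_\nu:\mathcal Y\to\{0,1\}$.

Every node defines a partition of the whole set $\mathcal Y$. A root has the trivial partition, and any other node $\nu$ splits each cell of its parent according to $h_\nu$. Let $C_\nu(i)$ be the cell at $\nu$ that contains $i$.

**Lemma 2** *The functions $h_\nu$ can be chosen so that, for all $i\ne j$ and $0\le t\le T$, the fraction of nodes $\nu\in V_t$ with $j\in C_\nu(i)$ is at most $4\cdot2^{-t}$.*

**Proof:** Choose all of the values $h_\nu(y)$ by independent fair coins. Fix $i\neq j$, and let $Z_t$ count the nodes in question. Then $Z_0=n$ and, given the first $t$ levels, $Z_{t+1}$ is binomial with parameters $2Z_t$ and $1/2$. The conditional expectation of $e^{\lambda Z_{t+1}}$ is thus

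$$\left(e^{\lambda}\cosh^2(\lambda/2)\right)^{Z_t}\le e^{(\lambda+\lambda^2/4)Z_t}.$$

The numbers $\lambda_t=1/(T+t)$ satisfy $\lambda_{t+1}+\lambda_{t+1}^2/4\le\lambda_t$. So $e^{\lambda_tZ_t}$ is a nonnegative supermartingale that starts at $e^{n/T}$.

If $Z_t>4n$ for some $t\le T$, this supermartingale exceeds $e^{2n/T}$. By the maximal inequality, this has probability at most $e^{-n/T}\le k^{-2}$. A union bound over pairs shows that the random choice succeeds with probability at least $1/2$. ■

**The code.** Fix functions as in Lemma 2, and put $K=528T/\varepsilon$ and $N_t=\lceil K2^{-t}\rceil$. The coding matrix has two parts.

1. For each $1\le t\le T$, each $\nu\in V_t$ and each cell of the parent of $\nu$, include an $(N_t,T)$-probe of the split of that cell by $h_\nu$. Multiply its columns by $2^{-t/4}/|V_t|$.
2. If $4^T\ge k$, also take one binary *label tree* of depth at most $2T$ whose leaves are the classes. At each internal node, include an $(N_T,0)$-probe of the split between the two subtrees. Multiply its columns by $1/(2T)$.

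Every row of this matrix satisfies

$$\sum_s|M(y,s)|\le4\sum_{t\ge1}2^{-t/4}+4<26.\tag{3}$$

**Decoding.** Given the answers $\mathbf f(x)$, we compute

$$\hat p\in\arg\min_{p'\in\Delta_k}R(p',\mathbf f(x))\tag{4}$$

and predict a class that maximizes $\hat p_y$. This is a linear program. Restricted to the vertices of $\Delta_k$, it would be the loss-based decoding of Allwein et al. (2000) with the loss $(-z)_+$. Our decoder compares the answers with mixtures of rows as well as with single rows.

## 4. Analysis of the Regret

In this section, we bound the length of the code just described and its regret. No assumption is made about the binary classifiers.

**Theorem 3** *The code of Section 3 has length $O(\min\{\sqrt k/\varepsilon,\varepsilon^{-2}\}\log^4k)$. For every distribution and all binary classifiers with average binary regret $r$, the decoder of Eq. (4) has regret at most*

$$\varepsilon+1125\sqrt r .$$

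**Proof:** We first count columns. Since $2^T\le64/\varepsilon\le K$, we have $N_t\le2K2^{-t}$. Depth $t$ has at most $n2^t\cdot2^{t-1}$ probes, and so at most $2n(T+1)K2^t$ columns. The label tree, when present, has at most $2kN_T\le4K2^T$ columns. The total is $O(2^TT^3(\log k)/\varepsilon)$, which gives the stated bound.

For $p,p'\in\Delta_k$, define their *separation* by

$$d(p,p')=\sum_{s:\ \langle c_s,p\rangle\langle c_s,p'\rangle<0}\min\{|\langle c_s,p\rangle|,|\langle c_s,p'\rangle|\}.$$

On each column in this sum, any answer is wrong for one of the two vectors. Therefore, for every $\mathbf f$,

$$d(p,p')\le R(p,\mathbf f)+R(p',\mathbf f).\tag{5}$$

Our goal is to prove that

$$\|p-p'\|_\infty\le\frac\varepsilon2+78\sqrt{d(p,p')}.\tag{6}$$

We begin with a single probe. Let $C=A\cup B$ and $m=\min\{p(C),p'(C)\}$. If $m>0$, let $q=p(A)/p(C)$ and $q'=p'(A)/p'(C)$, and set $\delta=m|q-q'|$. If $m=0$, set $\delta=0$.

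**Lemma 4** *Let $d_0$ be the separation of $p$ and $p'$ under an unscaled $(N,U)$-probe of $(A,B)$, and let $\eta=\min\{m,\ 2p(A)+2p'(A)+2^{-U}\}$. Then*

$$|p(A)-p'(A)|+|p(B)-p'(B)|\le|p(C)-p'(C)|+2\delta\tag{7}$$

*and*

$$\delta\le\frac{2\eta}N+4(m\eta)^{1/4}\sqrt{d_0}.\tag{8}$$

**Proof:** Both claims are immediate if $m=0$. Otherwise, assume by symmetry that $p'(C)=m$. Then

$$\begin{aligned}p(A)-p'(A)&=(p(C)-m)\,q+m(q-q'),\\ p(B)-p'(B)&=(p(C)-m)(1-q)-m(q-q'),\end{aligned}$$

which gives Eq. (7).

For Eq. (8), let $b=2^{-u}$ be the smallest of $1,1/2,\dots,2^{-U}$ that is at least $\max\{q,q'\}$. Then $b\le1$ and $b\le2\max\{q,q'\}+2^{-U}$, so $mb\le\eta$. The thresholds with this value of $u$ have spacing $b/N$. If $|q-q'|<2b/N$, then $\delta\le2\eta/N$ and we are done.

Otherwise, the middle half of the interval between $q$ and $q'$ contains at least $N|q-q'|/(4b)$ of these thresholds. The inner product of the column in Eq. (2) with $p$ is $(\sqrt b/N)\,p(C)(q-\tau)$, and similarly for $p'$. Each such threshold thus adds at least $(\sqrt b/N)\,m|q-q'|/4$ to the separation. Hence

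$$d_0\ge\frac{m|q-q'|^2}{16\sqrt b}.$$

It follows that $\delta\le4(m^2b)^{1/4}\sqrt{d_0}\le4(m\eta)^{1/4}\sqrt{d_0}$. ■

Now fix a class $i$ and write $d=d(p,p')$. Let $d_t$ be the part of $d$ contributed by depth $t$ of the forest, and let

$$\phi_t=\frac1{|V_t|}\sum_{\nu\in V_t}\bigl|p(C_\nu(i))-p'(C_\nu(i))\bigr|.$$

Note that $\phi_0=0$. At each $\nu\in V_t$, apply Lemma 4 with $B=C_\nu(i)$ and with $A$ equal to the rest of the parent's cell.

The set $A$ does not contain $i$. By Lemma 2 at depth $t-1$, the averages of $p(A)$ and $p'(A)$ over $V_t$ are each at most $8\cdot2^{-t}$. The average of $\eta$ is therefore at most $33\cdot2^{-t}$. Because of the scaling of the probes, the average of $d_0$ is at most $2^{t/4}d_t$. Eq. (8), the bound $m\le1$ and Hölder's inequality show that the average of $\delta$ is at most

$$\frac{66\cdot2^{-t}}{N_t}+4\,(33\cdot2^{-t})^{1/4}\,2^{t/8}\sqrt{d_t}\ \le\ \frac{66}K+10\cdot2^{-t/8}\sqrt{d_t}.$$

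By Eq. (7), $\phi_t-\phi_{t-1}$ is at most twice this quantity. Summing over $t$ and using the Cauchy–Schwarz inequality gives

$$\phi_T\le\frac{132T}K+20\Bigl(\sum_{t\ge1}2^{-t/4}\Bigr)^{1/2}\sqrt d\ \le\ \frac\varepsilon4+46\sqrt d.\tag{9}$$

The average of $p(C_\nu(i))-p'(C_\nu(i))$ over $V_T$ is a linear combination of the differences $p_j-p'_j$. The coefficient for $j=i$ is one, and Lemma 2 bounds all of the others by $4\cdot2^{-T}$. Thus

$$|p_i-p_i'|\le\phi_T+4\cdot2^{-T}\|p-p'\|_1.\tag{10}$$

If there is no label tree, then $2^T\ge32/\varepsilon$, and the last term is at most $\varepsilon/4$.

If there is a label tree, summing Eq. (7) over its internal nodes gives $\|p-p'\|_1\le2\sum\delta$. Over these nodes we have $\sum m\le2T$ and $\sum d_0\le2Td$. Using Eq. (8) with $\eta\le m$,

$$\|p-p'\|_1\le2\sum\left(\frac{2m}{N_T}+4\sqrt{md_0}\right)\le\frac{8T}{N_T}+16T\sqrt d .$$

Since $T2^{-T}\le1/2$, the last term of Eq. (10) is then at most $32T/K+32\sqrt d\le\varepsilon/4+32\sqrt d$. In both cases, Eqs. (9) and (10) give Eq. (6).

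To finish, take $p=p(x)$ and $p'=\hat p$. Eqs. (4) and (5) give $d(p,\hat p)\le2R(p,\mathbf f(x))$. The regret at $x$ is therefore at most

$$2\|p-\hat p\|_\infty\le\varepsilon+156\sqrt{2R(p,\mathbf f(x))}.$$

By Eqs. (1) and (3), the expectation of $R(p(x),\mathbf f(x))$ is at most $26r$. Jensen's inequality bounds the regret by $\varepsilon+156\sqrt{52r}\le\varepsilon+1125\sqrt r$. ■

## 5. Avoiding Planks with a Random Walk

We now prepare for the lower bound. The vectors $p+v$ and $p-v$ receive the same answer on column $c$ whenever $|\langle c,p\rangle|>|\langle c,v\rangle|$. For a fixed $v$, we therefore want a point $p$ that lies outside a collection of *planks*, that is, regions between two parallel hyperplanes.

Suppose the planks have unit normals $u_s$ and half-widths $\mu_s$. Bang's (1951) lemma says that some point of the form $\sum_s\pm\mu_su_s$ lies outside their interiors (see also Ball, 1991). If $\sum_su_su_s^\top\preceq\kappa I$, this point has squared norm at most $\kappa\sum_s\mu_s^2$.

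A bound on the norm is not enough for us, because probabilities must be nonnegative. If we add mass to a negative coordinate, we move the point relative to the planks and must start again. Nazarov (1997) obtained bounds on individual coordinates when the normals are well spread, but the columns of a code can be arbitrarily sparse.

The next theorem matches the bound from Bang's lemma up to a constant and also controls every direction. The essential point is that the matrix $Q$ does not depend on the positions of the planks.

**Theorem 5** *Let $u_s$, for $s$ in a finite set $S$, be unit vectors in $\mathbb R^k$ with $\sum_su_su_s^\top\preceq\kappa I$, and let $\mu_s>0$. There is a positive semidefinite matrix $Q$ with*

$$\operatorname{tr}Q\le16\kappa\sum_s\mu_s^2$$

*and the following property. For every $b\in\mathbb R^S$, there is a random vector $\xi$ in the span of the $u_s$ such that, almost surely,*

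$$|b_s+\langle u_s,\xi\rangle|>\mu_s\quad\text{for all }s\in S,$$

*and such that, for every $g\in\mathbb R^k$ and every integer $m\ge1$,*

$$\Pr\left[|\langle g,\xi\rangle|>3m\sqrt{\langle g,Qg\rangle}\right]\le4^{-m}.\tag{11}$$

**Proof:** We repair violated constraints at random, in the spirit of Moser and Tardos (2010). Start at $\xi_0=0$. If $|b_s+\langle u_s,\xi_t\rangle|\le\mu_s$ for some $s$, take the first such $s$ in a fixed order and set

$$\xi_{t+1}=\xi_t\pm2\mu_su_s,$$

choosing the sign by a fair coin. We call this a step of type $s$. If there is no such $s$, the walk halts and stays where it is. The sequence $\xi_t$ is a martingale.

Fix a horizon $N$, and let $n_s$ be the number of steps of type $s$ up to time $N$. Define

$$\omega_s=4\mu_s^2\sup_{b\in\mathbb R^S}\mathrm E_b[n_s],\qquad Q_N=\sum_s\omega_su_su_s^\top.$$

These quantities are finite because $n_s\le N$. By orthogonality of martingale increments, for all $b$ and $g$,

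$$\mathrm E_b\left[\langle g,\xi_N\rangle^2\right]=\sum_s4\mu_s^2\,\mathrm E_b[n_s]\,\langle g,u_s\rangle^2\le\langle g,Q_Ng\rangle.\tag{12}$$

We next count steps, using a discrete version of Tanaka's formula for local time. By convexity, no step decreases $|b_s+\langle u_s,\xi_t\rangle|$ in conditional expectation. Before a step of type $s$, this quantity is at most $\mu_s$. After that step, its conditional expectation is exactly $2\mu_s$. Hence

$$\mu_s\mathrm E_b[n_s]\le\mathrm E_b|b_s+\langle u_s,\xi_N\rangle|-|b_s|\le\mathrm E_b|\langle u_s,\xi_N\rangle|\le\sqrt{\langle u_s,Q_Nu_s\rangle}.$$

The right side does not depend on $b$, so $\omega_s\le4\mu_s\sqrt{\langle u_s,Q_Nu_s\rangle}$. Summing over $s$,

$$\operatorname{tr}Q_N\le4\Bigl(\sum_s\mu_s^2\Bigr)^{1/2}\Bigl(\sum_s\langle u_s,Q_Nu_s\rangle\Bigr)^{1/2}\le4\Bigl(\sum_s\mu_s^2\Bigr)^{1/2}(\kappa\operatorname{tr}Q_N)^{1/2}.$$

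Thus $\operatorname{tr}Q_N\le16\kappa\sum_s\mu_s^2$ for every $N$.

The numbers $\omega_s$ are nondecreasing in $N$. So $Q_N$ increases to a limit $Q$ that satisfies the same trace bound. In particular, the expected total number of steps is finite for every $b$, and the walk halts almost surely. Its final position $\xi$ lies outside all of the planks.

It remains to prove Eq. (11). We use a stopping argument of the kind introduced by John and Nirenberg (1961). Let $\sigma^2=\langle g,Qg\rangle$. If $\sigma=0$, the claim follows from Eq. (12), so assume $\sigma>0$. Some choice of $b$ makes the first step have type $s$, and so $\omega_s\ge4\mu_s^2$. Consequently, every step changes $\langle g,\xi_t\rangle$ by at most $\sigma$.

Divide the walk into stages, ending a stage as soon as $\langle g,\xi_t\rangle$ has moved by at least $2\sigma$ from its value at the start of that stage. The net movement within any stage is less than $3\sigma$. From the start of a stage, the process is the same walk with a different vector $b$. By Eq. (12) and Doob's maximal inequality, each stage is completed with conditional probability at most $1/4$. The event in Eq. (11) requires at least $m$ completed stages, which proves the bound. ■

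## 6. Analysis of the Length of Arbitrary Codes

We can now show that no code is much shorter than those of Sections 2 and 3. The hard distribution has only two instances, and the argument does not exploit ties in the binary problems.

**Theorem 6** *Let $0<\beta<1$, and let $\mathbf M\in\mathbb R^{k\times\ell}$ with $1\le\ell<(1-\beta)\binom k2$. There are a distribution and binary classifiers with $r=0$ for which every decoder has regret at least*

$$\min\left\{\frac1{32\sqrt k},\ \frac{\beta\sqrt k}{2^{19}\,\ell\,\lceil\log k\rceil}\right\}.$$

**Proof:** Let $\kappa=64\ell/(\beta k)$. To use Theorem 5, we need normals that are not concentrated in a few directions. The first lemma arranges this by shrinking the crowded directions while leaving most directions almost unchanged. It is a regularized form of the radial isotropic position of Barthe (1998) and Forster (2002).

**Lemma 7** *There is a symmetric matrix $G$ with $0\preceq G\preceq I$ and $\operatorname{tr}(I-G)\le\ell/\kappa$ such that the unit vectors*

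$$\theta_s=\frac{G^{1/2}c_s}{\|G^{1/2}c_s\|},$$

*defined for those $s$ with $Gc_s\ne0$, satisfy $\sum_s\theta_s\theta_s^\top\preceq\kappa I$.*

**Proof:** For $L>0$, minimize

$$\ln\det\Bigl(I+\sum_s\alpha_sc_sc_s^\top\Bigr)-\frac1\kappa\sum_s\ln\alpha_s$$

over $\alpha\in(0,L]^\ell$. The minimum is attained, since the objective tends to infinity when any $\alpha_s$ tends to zero. At a minimizer, let $G_L=(I+\sum_s\alpha_sc_sc_s^\top)^{-1}$. The first-order conditions say that

$$\alpha_s\langle c_s,G_Lc_s\rangle\le1/\kappa,\quad\text{with equality if }\alpha_s<L.\tag{13}$$

We also have the identity

$$I-G_L=\sum_s\alpha_s\,G_L^{1/2}c_sc_s^\top G_L^{1/2}.\tag{14}$$

Taking traces gives $\operatorname{tr}(I-G_L)\le\ell/\kappa$.

Let $L\to\infty$ along a sequence for which $G_L$ converges, and call the limit $G$. If $Gc_s\neq0$, then $\langle c_s,G_Lc_s\rangle$ has a positive limit. For large $L$, Eq. (13) then forces $\alpha_s<L$, and so holds with equality. The corresponding term of Eq. (14) therefore tends to $\theta_s\theta_s^\top/\kappa$. Dropping the other terms, which are positive semidefinite, gives $\sum_s\theta_s\theta_s^\top/\kappa\preceq I-G\preceq I$. ■

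The second lemma finds two classes that no column compares directly, even after this change of basis. This is where we use the assumption that the code is shorter than all-pairs.

**Lemma 8** *There are classes $i\ne j$ with the following properties. Let $z=(e_i-e_j)/\sqrt2$ and $w=G^{1/2}z$, and let $\Pi$ be the orthogonal projection onto $w^\perp$. Then $\langle z,Gz\rangle\ge31/32$, and $\|\Pi\theta_s\|\ge1/4$ whenever $\theta_s$ is defined.*

**Proof:** The average of $zz^\top$ over all unordered pairs is at most $I/(k-1)$ in the semidefinite order. Since $\operatorname{tr}(I-G)\le\beta k/64$, the average of $\langle z,(I-G)z\rangle$ is at most $\beta/32$. By Markov's inequality, at least $(1-\beta)\binom k2>\ell$ pairs have $\langle z,Gz\rangle\ge31/32$.

The lines spanned by the vectors $z$ of distinct pairs meet at angles of at least $60^\circ$. Each $\theta_s$ can therefore make an angle of less than $30^\circ$ with at most one of these lines. So among the pairs just counted, there is one whose line makes an angle of at least $30^\circ$ with every $\theta_s$.

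For this pair, $\|w\|\le1$ and $\langle z,w\rangle\ge\langle z,Gz\rangle\ge31/32>\cos15^\circ$. Every $\theta_s$ thus makes an angle of at least $15^\circ$ with the line spanned by $w$. The lemma follows because $\sin15^\circ>1/4$. ■

The direction of our segment is $v=Gz$. It satisfies

$$\|v\|\le1,\qquad v_i-v_j=\sqrt2\,\langle z,Gz\rangle\ge1.\tag{15}$$

Let $S$ be the set of columns with $\langle c_s,v\rangle\ne0$. For $s\in S$ we have $Gc_s\neq0$, and we define

$$u_s=\frac{\Pi\theta_s}{\|\Pi\theta_s\|},\qquad\mu_s=\frac{|\langle\theta_s,w\rangle|}{\|\Pi\theta_s\|},\qquad\gamma_s=\|G^{1/2}c_s\|\,\|\Pi\theta_s\|.$$

With these definitions,

$$|\langle c_s,v\rangle|=\gamma_s\mu_s,\qquad\langle c_s,G^{1/2}\xi\rangle=\gamma_s\langle u_s,\xi\rangle\quad\text{for all }\xi\in w^\perp.\tag{16}$$

Lemmas 7 and 8 give $\sum_su_su_s^\top\preceq16\kappa I$ and $\sum_s\mu_s^2\le16\kappa$. Theorem 5 therefore supplies a matrix $Q$ with $\operatorname{tr}Q\le(64\kappa)^2$.

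We use $Q$ to decide in advance how much mass each class needs. Let $m=\lceil\log k\rceil$, and put

$$\sigma_y^2=\langle G^{1/2}e_y,QG^{1/2}e_y\rangle,\qquad a_y=3m\sigma_y+|v_y|.$$

Since $\sum_y\sigma_y^2=\operatorname{tr}(QG)\le\operatorname{tr}Q$, we have

$$\|a\|\le\Gamma,\qquad\text{where }\Gamma=192m\kappa+1.$$

Define $q\in\mathbb R^k$ by $q_i=q_j=3\Gamma$ and $q_y=a_y$ for all other $y$.

Now apply Theorem 5 with $b_s=\langle c_s,q\rangle/\gamma_s$. Because $k4^{-m}<1$, Eq. (11) and a union bound give an outcome $\xi\in w^\perp$ that avoids all of the planks and has $|(G^{1/2}\xi)_y|\le3m\sigma_y$ for every $y$. Let

$$\bar p=q+G^{1/2}\xi .$$

This vector has three properties.

First, $\langle z,G^{1/2}\xi\rangle=\langle w,\xi\rangle=0$. Hence $\bar p_i=\bar p_j$, and this common value lies in $[2\Gamma,4\Gamma]$.

Second, every other class satisfies $|v_y|\le\bar p_y\le2a_y\le2\Gamma$. Thus $i$ and $j$ are largest coordinates of $\bar p$, both vectors $\bar p\pm v$ are nonnegative and nonzero, and

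$$Z:=\|\bar p\|_1\le2\sqrt k\,\Gamma+8\Gamma\le8\sqrt k\,\Gamma.$$

Third, $\langle c_s,\bar p+v\rangle$ and $\langle c_s,\bar p-v\rangle$ have the same sign for every column $s$. For $s\notin S$ they are equal. For $s\in S$, Eq. (16) gives

$$|\langle c_s,\bar p\rangle|=\gamma_s|b_s+\langle u_s,\xi\rangle|>\gamma_s\mu_s=|\langle c_s,v\rangle|.$$

Take two instances $x_+$ and $x_-$, and give the example $(x_\pm,y)$ probability $(\bar p_y\pm v_y)/(2Z)$. By the third property, there are optimal binary classifiers with $\mathbf f(x_+)=\mathbf f(x_-)$. Any decoder receives the same input at both instances, so its accuracy is at most $\max_y\bar p_y/Z=\bar p_i/Z$.

On the other hand, predicting $i$ at $x_+$ and $j$ at $x_-$ has accuracy $\bar p_i/Z+(v_i-v_j)/(2Z)$. By Eq. (15), the regret of the decoder is at least

$$\frac1{2Z}\ \ge\ \frac1{16\sqrt k\,\bigl(1+12288\,m\ell/(\beta k)\bigr)}.\tag{17}$$

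Bounding the sum in the denominator by twice its larger term gives the theorem. ■

**Proof of Theorem 1:** For the upper bound, use the shorter of the all-pairs code and the code of Theorem 3.

For the lower bound, let $k'=\min\{k,\lfloor(64\varepsilon)^{-2}\rfloor\}$, which is at least two. Keeping only $k'$ rows of an $\varepsilon$-consistent code leaves an $\varepsilon$-consistent code, because the deleted classes can be given probability zero. Since $\varepsilon<1/(32\sqrt{k'})$, Theorem 6 with $\beta=1/2$ gives

$$\ell\ge\min\left\{\frac{k'(k'-1)}4,\ \frac{\sqrt{k'}}{2^{20}\,\varepsilon\lceil\log k'\rceil}\right\}.$$

If $k'=k$, this is $\Omega(\min\{k^2,\sqrt k/\varepsilon\}/\log k)$. Otherwise $k'\ge(64\varepsilon)^{-2}/2$, and both terms are $\Omega(\varepsilon^{-2}/\log k)$. ■

Because $\beta$ is arbitrary, we can also locate the accuracy at which all-pairs becomes optimal, including its leading constant.

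**Corollary 9** *Let $k\to\infty$. If $\varepsilon=o(k^{-3/2}/\log k)$, then $\ell^*(k,\varepsilon)=(1-o(1))\binom k2$. If $\varepsilon k^{3/2}/\log^4k\to\infty$, then $\ell^*(k,\varepsilon)=o(k^2)$.*

**Proof:** For each fixed $\beta$, Theorem 6 shows that a code of length below $(1-\beta)\binom k2$ has worst-case regret $\Omega(\beta k^{-3/2}/\log k)$. This gives the first claim. The second follows from Theorem 3. ■

The term $k^2$ in Theorem 1 appears because a decoder needs only to name a good class. It disappears if the answers must determine all of the class probabilities. In geometric terms, the result is as follows.

**Corollary 10** *Let $0<\varepsilon\le1/100$ and $\Lambda'=\min\{\sqrt k/\varepsilon,\varepsilon^{-2}\}$. The least number of hyperplanes that cut $\Delta_k$ into cells of $\ell_\infty$-diameter at most $\varepsilon$ is $\Omega(\Lambda'/\log k)$ and $O(\Lambda'\log^4k)$.*

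**Proof:** On $\Delta_k$, every affine hyperplane can be written as $\langle c,p\rangle=0$. Two points in the same cell have separation zero, so Eq. (6) gives the upper bound.

For the lower bound, repeat the proof of Theorem 6 with $\beta=1$ and without Lemma 8. Choose $i$ with $G_{ii}\ge63/64$, take $z=e_i$ and $\Pi=I$, and use $q=a+8\sqrt k\,\Gamma e_j$ for any $j\ne i$. As before, the vectors $\bar p\pm v$ are nonnegative and have the same sign on every column. Now $v_i\ge63/64$, $\bar p_i\le2\Gamma$ and $8\sqrt k\,\Gamma\le Z\le10\sqrt k\,\Gamma$.

Let $V=\sum_yv_y$, so that $|V|\le\sqrt k$. After the two vectors are normalized, their $i$th coordinates differ by

$$\frac{2(v_iZ-\bar p_iV)}{Z^2-V^2}\ge\frac1Z\ge\frac1{10\sqrt k\,\Gamma}.$$

This is at least the right side of Eq. (17). Restricting to a face with $k'$ vertices, as in the proof of Theorem 1, completes the argument. ■

The lower bound of Theorem 6 also applies to hypotheses that minimize the expected hinge loss, since an optimal $\{-1,+1\}$-valued classifier is such a minimizer. It therefore limits loss-based decoding with that loss, as well as Hamming decoding.

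Some questions remain. The bounds of Theorem 1 differ by a factor of order $\log^5k$, and our constants are too large to suggest a benefit for small $k$. The lower bound covers matrices with entries in $\{-1,0,+1\}$, but our construction weights the two sides of a split differently. We do not know whether unweighted codes can attain length close to $\sqrt k/\varepsilon$. Finally, Theorem 3 does not say that its binary problems are easy for a particular hypothesis space. Its analysis uses the partitions only through Lemma 2, so one may try to choose partitions that satisfy that lemma and also suit the data.

## References

Allwein, E. L., Schapire, R. E., & Singer, Y. (2000). Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, *1*, 113–141.

Ball, K. (1991). The plank problem for symmetric bodies. *Inventiones Mathematicae*, *104*, 535–543.

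Bang, T. (1951). A solution of the "plank problem". *Proceedings of the American Mathematical Society*, *2*, 990–993.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, *134*, 335–361.

Beygelzimer, A., Daumé, H., III, Langford, J., & Mineiro, P. (2015). Learning reductions that really work. arXiv:1502.02704.

Beygelzimer, A., Langford, J., Lifshits, Y., Sorkin, G., & Strehl, A. (2009). Conditional probability tree estimation analysis and algorithms. In *Conference on Uncertainty in Artificial Intelligence*.

Beygelzimer, A., Langford, J., & Ravikumar, P. (2009). Error-correcting tournaments. In *Algorithmic Learning Theory*.

Chen, J., Mazumdar, A., & Yuan, M. (2026). Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750.

Cormode, G., & Muthukrishnan, S. (2005). An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, *55*, 58–75.

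Dietterich, T. G., & Bakiri, G. (1995). Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, *2*, 263–286.

Dirksen, S., & Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *Journal of the European Mathematical Society*, *23*, 2913–2947.

Dirksen, S., Mendelson, S., & Stollenwerk, A. (2022). Sharp estimates on random hyperplane tessellations. arXiv:2201.05204.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, *65*, 612–625.

Ganguly, S. (2008). Lower bounds on frequency estimation of data streams. In *International Computer Science Symposium in Russia*.

Hastie, T., & Tibshirani, R. (1998). Classification by pairwise coupling. *The Annals of Statistics*, *26*, 451–471.

James, G., & Hastie, T. (1998). The error coding method and PICTs. *Journal of Computational and Graphical Statistics*, *7*, 377–387.

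John, F., & Nirenberg, L. (1961). On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, *14*, 415–426.

Kumoi, G. (2026). When is product decoding of ECOC MAP-consistent? Pair structure and the $n$-vs-rest codes. arXiv:2611.33044.

Langford, J., & Beygelzimer, A. (2005). Sensitive error correcting output codes. In *Conference on Learning Theory*.

Langford, J., & Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. In *Artificial Intelligence and Statistics*.

Medini, T., Huang, Q., Wang, Y., Mohan, V., & Shrivastava, A. (2019). Extreme classification in log memory using count-min sketch: A case study of Amazon search with 50M products. In *Advances in Neural Information Processing Systems*.

Moser, R. A., & Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *Journal of the ACM*, *57*(2).

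Nazarov, F. L. (1997). The Bang solution of the coefficient problem. *Algebra i Analiz*, *9*(2), 272–287.

Nelson, J., Nguyen, H. L., & Woodruff, D. P. (2014). On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, *441*, 152–167.

Ramaswamy, H. G., Srinivasan Babu, B., Agarwal, S., & Williamson, R. C. (2014). On the consistency of output code based learning algorithms for multiclass learning problems. In *Conference on Learning Theory*, pp. 885–902.

Zadrozny, B., Langford, J., & Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. In *IEEE International Conference on Data Mining*.
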